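# Complex Phase Retrieval in a Union of Subspaces: The Cost of Small Angles for Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asif and Hegde showed that alternating minimization converges locally to a real signal in a union of $R$ subspaces of dimension $d$ from $O(d+\log R)$ Gaussian amplitude measurements, however the subspaces are placed. We determine how far this guarantee extends to noiseless complex Gaussian measurements. The answer depends on the smallest nonzero principal angle $\varphi$ between the subspaces. In the worst case over unions, with $d$ and $R$ above an absolute constant, convergence from all nearby starting points takes $\Theta(d/\varphi^2+\log R/\varphi^4)$ measurements for a fixed signal. For all signals at once it takes $\Theta((d+\log R)/\varphi^4)$. We also find the exact worst-case initialization radius when measurements are plentiful. It is asymptotic to $\varphi/\sqrt{2\log(1/\varphi)}$ for small $\varphi$.

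**Index Terms:** alternating minimization, principal angles, sample complexity, lower bounds.

## 1. Introduction

In phase retrieval, an unknown signal $x^*\in\mathbb C^n$ is observed through amplitudes
$$y_i=|a_i^*x^*|,\qquad i=1,\dots,m.$$
We take the $a_i$ to be independent standard complex Gaussian vectors, and we write $A$ for the matrix with rows $a_i^*$. We normalize $\|x^*\|=1$. The error $\operatorname{dist}(x,x^*)$ is the sine of the angle between the lines $\mathbb Cx$ and $\mathbb Cx^*$.

The signal lies in a known union $\mathcal M=V_1\cup\dots\cup V_R$ of $R\ge2$ subspaces of dimension $d$. For $0<\varphi\le\pi/2$, we call $\mathcal M$ *$\varphi$-separated* if
$$|\langle u,v\rangle|\le\cos\varphi\,\|u\|\|v\|$$
whenever $u\in V_j$ and $v\in V_l$ are both orthogonal to $V_j\cap V_l$. Intersections are allowed. Every finite union is separated for some $\varphi$, and sparse and block-sparse models have $\varphi=\pi/2$. We put
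$$K=d+\log R,\qquad r_\varphi=\varphi/\sqrt{\log(4/\varphi)}.$$

For real signals, Asif and Hegde [1] obtain linear convergence from a neighborhood of constant radius when $m\ge CK$. No angle appears in their result. Most applications are complex, so we ask how much of it survives there.

Theorem 1 proves convergence from radius $cr_\varphi$. It uses $C(d/\varphi^2+\log R/\varphi^4)$ measurements for a fixed signal and $CK/\varphi^4$ for all signals. Theorem 2, our main result, constructs unions showing that both counts are optimal up to constants once $d$ and $R$ exceed an absolute constant. These lower bounds hold however small the initialization radius is. Thus dimension and number of subspaces have different costs, and a uniform guarantee can cost a factor $\varphi^{-2}$ more than a guarantee for one signal. Theorem 3 gives the exact worst-case radius for large $m/K$.

The lower bounds concern this algorithm and allow the starting point to depend on $A$. We do not claim that the convergence rate in Theorem 1 is optimal.

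## 2. Background

Alternating minimization goes back to Gerchberg and Saxton [2]. For complex Gaussian measurements, Netrapalli, Jain and Sanghavi [3] analyzed a version with resampling. Waldspurger [4] proved local convergence on a single subspace with $O(d)$ measurements and no resampling. We use the linearization of the phase that underlies her proof. The expected update in Section 4.3 also plays a role in [4, 5].

The guarantees for structured signals in [1, 6] are for real measurements. Soltanolkotabi [7] treats projected gradient steps with arbitrary constraints, with proofs given in the real case. The count $d+\log R$ comes from restricted isometry for unions of subspaces [8].

A nonconvex projection can double an error [9], and convergence can depend on the local geometry of the constraint [10]. The smallest nonzero principal angle, or Friedrichs angle, governs alternating projections between two subspaces [11]. Corrections of order $d/m$ to the expected update are studied in [12] for unconstrained real problems. We know of no earlier measurement bounds for phase retrieval by alternating minimization that are sharp in the angle between subspaces.

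## 3. Algorithm

The method of [1] has two stages. We replace signs by phases, with $\operatorname{ph}z=z/|z|$ and $\operatorname{ph}0=1$.

- *Initialization.* A point $x^0\in\mathcal M$ with $\operatorname{dist}(x^0,x^*)\le\delta$ is supplied. As in the main theorem of [1], we take this stage as given.
- *Refinement.* For $t=0,1,\dots$, with ties broken arbitrarily,
$$x^{t+1}\in\operatorname*{argmin}_{v\in\mathcal M}\ \|Av-y\circ\operatorname{ph}(Ax^t)\|.$$

## 4. Analysis

The constants $C,c$, and those in $O(\cdot)$, are absolute and may change from line to line. We write $P_X$ for the orthogonal projection onto $X$ and $P_X^\perp=I-P_X$. Two concentration lemmas are deferred to Section 4.4.

### 4.1. Analysis of Descent

Let $V$ be a subspace of the union that contains $x^*$. Put
$$G=m^{-1/2}\operatorname{diag}\big(\overline{\operatorname{ph}(Ax^*)}\big)A,$$
and rescale $y$ so that $y=Gx^*\ge0$. Using $G$ for $A$ changes only the convention for $\operatorname{ph}0$, on which no estimate below depends. For deterministic $x^*$, the restriction of $G$ to $x^{*\perp}$ is Gaussian and independent of $y$.

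Only the line through an iterate matters. We therefore write an iterate in a subspace $W$ as $x=x^*+h$ with $h\perp x^*$, and set $s=\|h\|$ and $w=Gh$. The possible $h$ form an affine space $h_W+W'$, where $W'=W\cap x^{*\perp}$ and $h_W\perp W'$. Define $q(w)$ by writing the least-squares target as
$$b=y\circ\operatorname{ph}(y+w)=y+i\operatorname{Im}w+q(w).$$
Equivalently,
$$b=G(x^*+h/2)+\nu,\qquad \nu=-\bar w/2+q(w).\tag{1}$$

The target is a noisy image of the midpoint of $x$ and $x^*$, so the two points are tied to first order. Separation favors $V$ by a relative amount $\varphi^2$. Overfitting can favor $W$ by $d/m$, and chance can favor one of the $R$ subspaces by $\sqrt{\log R/m}$.

**The remainder.** Define $\psi(w)=|w|\min(1,|w|/y)$ coordinatewise. In each coordinate, with $\psi_0=\psi(w)+\psi(w')$,
$$\begin{gathered}|q(w)|\le C\psi(w),\qquad |w||q(w)-q(-w)|\le C\psi(w)^2,\\ |w||q(w)-q(w')|\le C\psi_0(|w-w'|+\psi_0),\qquad \psi(w+w')\le4\psi_0.\end{gathered}\tag{2}$$
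On $|w|\le y/2$, the function $q$ is smooth and vanishes to second order at $0$, so the first three bounds follow from Taylor's theorem. If an argument lies outside this disc, use $|q(w)|\le3|w|$, together with $\psi(w)\ge|w|/2$ for the larger argument. The last bound follows from $\psi(2w)\le4\psi(w)$.

**Regularity.** Call $x^*$ *$(\tau,r)$-regular* if the following hold on every sum $S=V+V_j+V_l$:

- (R1) $\big|\|Gu\|^2-\|u\|^2\big|\le\tau\|u\|^2$ for $u\in S$;
- (R2) $\big|\sum_i(Gu)_i^2\big|\le\tau\|u\|^2$ for $u\in S\cap x^{*\perp}$;
- (R3) $\|\psi(Gu)\|\le\tau\|u\|$ for $u\in S\cap x^{*\perp}$ with $\|u\|\le r$.

Assume regularity, with $s\le r\le\tau$ and $\tau$ below a small absolute constant. Then $\|\operatorname{Re}Gu\|^2$ and $\|\operatorname{Im}Gu\|^2$ both equal $(\frac12+O(\tau))\|u\|^2$ on $S\cap x^{*\perp}$.

Let $S\supseteq V+W$. Polarize (R2) for $u\perp x^*$, and polarize (R1) for $u=x^*$, using that $y$ is real. Together with (R3), this gives
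$$|\langle Gu,\nu\rangle|\le C\tau s\|u\|\qquad(u\in S).\tag{3}$$
Hence, for every subspace $X\subseteq S$,
$$\|P_{GX}(b-y)\|,\ \|P_{GX}(b-Gx)\|=\tfrac12\|P_Xh\|+O(\tau s).\tag{4}$$

Define the loss, the loss after optimal scaling, and the gap between the two competing points:
$$L(h)=\|b-Gx\|^2,\qquad L_*(h)=\|P^\perp_{\mathbb CGx}b\|^2=\min_{\lambda\ge0}\big\|\lambda|Gx|-y\big\|^2,$$
$$\Gamma(h)=\|b-y\|^2-L(h)=-\operatorname{Re}\sum_iw_i^2+2\operatorname{Re}\langle w,q(w)\rangle.\tag{5}$$
Since $\|P_{\mathbb Cx}h\|\le s^2$, the estimates above give
$$L(h),\ \|b-y\|^2=(\tfrac12+O(\tau))s^2,\qquad L_*(h)=L(h)-O(\tau^2s^2).\tag{6}$$
The next iterate $x^+$ fits $b$ at least as well as $x^*$ does. So $\|x^+-x^*\|\le2s$, and its representative $h^+$ satisfies
$$\|h^+\|\le3s,\qquad L_*(h^+)\le\min_j\|P_{GV_j}^\perp b\|^2\le L_*(h).\tag{7}$$

Finally, let $h,h'\in S\cap x^{*\perp}$ have norms at most $s$, and put $\Psi=\|\psi(Gh)\|+\|\psi(Gh')\|$. Expand $L=\|\operatorname{Re}w-q(w)\|^2$ and (5), and apply (2), (R2) and Cauchy–Schwarz. We get
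$$L(h)-L(h')=\|\operatorname{Re}Gh\|^2-\|\operatorname{Re}Gh'\|^2+O(\Psi\|h-h'\|+\Psi^2),\tag{8}$$
$$|\Gamma(h)-\Gamma(h')|\le C(\tau s\|h-h'\|+\Psi^2).\tag{9}$$

**Theorem 1.** *Let $\mathcal M$ be $\varphi$-separated. Say that $x^*$ is recovered if every $x^0\in\mathcal M$ with $\operatorname{dist}(x^0,x^*)\le cr_\varphi$ gives*
$$\operatorname{dist}(x^t,x^*)\le2(1-c\varphi^2)^t\operatorname{dist}(x^0,x^*)\quad\text{for all }t.$$
*Each of the following holds with probability at least $1-Ce^{-c\varphi^4m}$.*

*(a) If $m\ge C(d/\varphi^2+\log R/\varphi^4)$, a fixed $x^*\in\mathcal M$ is recovered.*

*(b) If $m\ge CK/\varphi^4$, every $x^*\in\mathcal M$ is recovered.*

**Proof.** Take $\tau=c_1\varphi$ and $r=c_2r_\varphi$, choosing first $c_1$ and then $c_2$ small. We claim that $x^*$ is $(\tau,r)$-regular and that
$$\Gamma(h_W)\le\tau^2\|h_W\|^2\quad\text{for each subspace }W\text{ with }\|h_W\|\le r.\tag{10}$$

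For fixed $h$, the first term of (5) and the odd part of the second term have mean zero. By (2) and Lemma 1, $|\mathbb E\Gamma(h)|$ and $\mathbb E\|\psi(Gh)\|^2$ are at most $Cs^4\log(1/s)\le\tau^2s^2/2$. Also, $\Gamma(h)$ is an average of independent variables bounded by $C|a_i^*h|^2$.

In case (a), Lemma 1 gives regularity, and Bernstein's inequality gives (10) with failure probability at most $Re^{-c\tau^4m}$. In case (b), apply Lemma 2 with accuracy $c\tau^2$ to the averages in (R1), (R2), the square of (R3), and (10). This proves the claim.

Separation implies
$$\|P_Vp\|+\|P_Wp\|\ge\|p\|\sin\varphi\qquad(p\in V+W).\tag{11}$$
To see this, write $p=p_0+p_1+p_2$, where $p_0\in V\cap W$, and $p_1\in V$ and $p_2\in W$ are orthogonal to $V\cap W$. Then $\|p_1+p_2\|\ge\sin\varphi\max(\|p_1\|,\|p_2\|)$. So $p_0+p_1$ and $p_2$ have norms at most $\|p\|/\sin\varphi$. Now use $\|p\|^2=\langle P_Vp,p_0+p_1\rangle+\langle P_Wp,p_2\rangle$.

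Apply (11) to $h$. If $\|P_Wh\|\ge\frac12s\sin\varphi$, then (4) and (6) give
$$\|P_{GW}^\perp b\|^2=L(h)-\|P_{GW}(b-Gx)\|^2\le L_*(h)-c\varphi^2s^2.$$
Otherwise $\|P_Vh\|\ge\frac12s\sin\varphi$ and $\|h-h_W\|=\|P_{W'}h\|\le\varphi s$. Then (9) and (10) give $\Gamma(h)\le C\tau\varphi s^2$, so
$$\|P_{GV}^\perp b\|^2=L(h)+\Gamma(h)-\|P_{GV}(b-y)\|^2\le L_*(h)-c\varphi^2s^2.$$
In both cases $L_*(h^+)\le(1-c\varphi^2)L_*(h)$.

Suppose $\|h^0\|\le r/10$. If $\|h^t\|\le1.5\|h^0\|$, then (7) keeps $h^{t+1}$ within radius $r$. The decrease of $L_*$ and (6) then give $\|h^{t+1}\|\le1.5(1-c\varphi^2)^{t+1}\|h^0\|$. Since $\|h\|$ is the tangent of the angle, the theorem follows by induction. ∎

### 4.2. Analysis of Stagnation

We now construct unions on which the other two effects outweigh the separation.

**Theorem 2.** *Let $d\ge2$, $R\ge C$ and $0<\delta\le r_\varphi$. Say that $x^*$ stagnates if some $x^0\in\mathcal M$ gives*
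$$\delta/3\le\operatorname{dist}(x^t,x^*)\le\delta\quad\text{for all }t\ge0.$$

*(a) If $CK\le m\le c(d/\varphi^2+\log R/\varphi^4)$, there are a $\varphi$-separated union and a deterministic signal in it that stagnates with probability at least $0.9$.*

*(b) If $d\ge C$ and $CK\le m\le cK/\varphi^4$, there is a $\varphi$-separated union in which, with probability at least $0.9$, some signal stagnates.*

*The unions lie in a suitable $\mathbb C^n$ and do not depend on $\delta$.*

**Proof.** Put $s=\delta/2$. By the choice of constants, the hypotheses make $\varphi$, $K/m$ and $1/m$ as small as we need. Note that $s^2\log(1/s)\le C\varphi^2$.

Below we intersect a bounded number of events. Each has probability at least $0.999$ once its constant is large enough, and we call such events *typical*.

**Step 1: a deterministic criterion.** Let $x^*$ be $(\tau,10s)$-regular, where $10s\le\sigma\le\tau$ and $\tau$ is small. Let $W$ have $\|h_W\|=s$. Suppose that $h^\circ\in(V+W)\cap x^{*\perp}$ and $w^\circ=Gh^\circ$ satisfy the following conditions.

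1. $\|h^\circ-h_W\|\le\tau s$ and $\|P_Vh_W\|\le\tau s$, and $h^\circ$ is within $\sigma s$ of $h_W+W'$.
2. Every subspace of the union other than $V$ and $W$ is at distance at least $0.9s$ from $x^*+h_W/2$.
3. $\|\psi(w^\circ)\|\le\sigma s$, $\ |\langle y,w^\circ\rangle|\le\sigma s$, and $|\langle\operatorname{Re}w^\circ,\operatorname{Re}Gu\rangle|\le\sigma s\|u\|$ for $u\in W'$.
4. $\Gamma(h^\circ)-\|P_{GV}(i\operatorname{Im}w^\circ)\|^2>C_1\tau\sigma s^2$, for a large absolute constant $C_1$.

We show that $x^*$ stagnates. Start at the point $h^0\in h_W+W'$ nearest to $h^\circ$. By (2) and regularity, $h^0$ satisfies condition 3 with $C\sigma$ in place of $\sigma$.

Consider any $h\in h_W+W'$ with $\|h\|\le6s$ and $L_*(h)\le L_*(h^0)$. Put $\Delta=\|h-h^0\|$. Both $\|\psi(Gh)\|$ and $|\langle y,Gh\rangle|$ are at most $C(\sigma s+\tau\Delta)$. Therefore
$$L(h)-L_*(h)=\frac{|\langle y+w,\operatorname{Re}w-q(w)\rangle|^2}{\|y+w\|^2}\le C(\sigma s+\tau\Delta)^2.$$
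With (8) and condition 3, this gives
$$0\ge L_*(h)-L(h^0)\ge\Delta^2/3-C(\sigma s\Delta+\sigma^2s^2).$$
Hence $\Delta\le C\sigma s$. In particular, $s\le\|h\|\le2s$ and $\|\psi(Gh)\|\le C\sigma s$.

By (9), $\Gamma(h)\ge\Gamma(h^\circ)-C\tau\sigma s^2$. The number $\|P_{GV}(b-y)\|$ is $O(\tau s)$ by (4), and it differs from $\|P_{GV}(i\operatorname{Im}w^\circ)\|$ by $O(\sigma s)$. Condition 4 therefore gives
$$\|P_{GV}^\perp b\|^2-L(h)=\Gamma(h)-\|P_{GV}(b-y)\|^2>0.$$
So the update does not choose $V$.

For $v$ in a subspace other than $V$ and $W$, condition 2 gives $\|v-x^*-h/2\|\ge0.85s$. Then (1) and (3) give $\|Gv-b\|^2\ge0.7s^2>L(h)$. The update thus stays in $W$. By (7), it again satisfies $\|h^+\|\le6s$ and $L_*(h^+)\le L_*(h^0)$. By induction, $s\le\|h^t\|\le2s$ for all $t$, which proves stagnation.

We will control the second term of (5) by symmetry. Suppose that, given $y$, the law of $w^\circ$ is invariant under sign changes of coordinates. By (2), the even part of each summand is $O(\psi^2)$ and its odd part is $O(|w|\psi)$. Chebyshev's inequality over the signs shows that, typically,
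$$|\operatorname{Re}\langle w^\circ,q(w^\circ)\rangle|\le C\big(\|\psi(w^\circ)\|^2+\|w^\circ\|_\infty^2\big).\tag{12}$$

**Step 2: the union for (a).** Let $H$ have dimension $d-1$ and contain a unit vector $e_0$. Let $e_1,\dots,e_R$ be orthonormal and orthogonal to $H$. Define
$$V=V_1=H\oplus\mathbb Ce_1,\qquad V_j=H\oplus\mathbb C(e_1\cos\varphi+e_j\sin\varphi)\quad(j\ge2).$$
This union is $\varphi$-separated. Put
$$x^*=e_0\cos\vartheta+e_1\sin\vartheta,\qquad v=e_0\sin\vartheta-e_1\cos\vartheta,\qquad\rho^2=1-\sin^2\vartheta\sin^2\varphi,$$
where $\vartheta\in(0,\pi/2)$ is chosen so that $\sin\vartheta\sin\varphi=\rho s$. Let $H'=H\cap e_0^\perp$, of dimension $k=d-2$. For $W=V_j$, direct calculation gives
$$\begin{aligned}h_W&=\frac s\rho(e_j\cos\varphi+v\cos\vartheta\sin\varphi),\\ W'&=H'\oplus\mathbb C(v\cos\varphi-e_j\cos\vartheta\sin\varphi).\end{aligned}\tag{13}$$
Thus $\|h_W\|=s$ and $\|h_W-se_j\|\le C\varphi s$. Condition 2 follows by testing against the unit vector $e_l\cos\varphi-e_1\sin\varphi$, which is orthogonal to $V_l$.

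With large absolute constants $C_2,C_3$, set
$$\mu=\frac dm+\sqrt{\frac{\log R}m},\qquad\tau^2=C_2\mu,\qquad\sigma^2=C_3\Big(\varphi^2+\frac{\log m}m\Big).$$
The assumed range of $m$ makes $\mu$ and $\sigma^2/\mu$ as small as we need. Lemma 1 gives regularity.

Choose $j\ge2$ to maximize $\|\operatorname{Im}Ge_j\|$, and put $W=V_j$ and $g=Ge_j$. Stirling's formula for the chi-square density gives $\Pr(\chi_m^2\ge m+t\sqrt m)\ge ce^{-Ct^2}$ for $0\le t\le\sqrt m$. The selection does not affect the law of $\operatorname{Re}g$. Hence, typically,
$$\|g\|^2\ge1+c\sqrt{\log R/m}-C/\sqrt m.\tag{14}$$
Moreover, $g$, $G|_{H'}$, $Gv$ and $y$ are independent.

Let $\eta\in H'$ minimize $\|\operatorname{Re}(sg+G\eta)\|$, and take $h^\circ=se_j+\eta$. This is a real least-squares problem with $2k$ parameters, so typically
$$\|\operatorname{Re}w^\circ\|^2=\frac{s^2\chi^2_{m-2k}}{2m}\le s^2\Big(\frac12-\frac km+\frac C{\sqrt m}\Big),\qquad\|\eta\|\le Cs\sqrt{k/m}.\tag{15}$$
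Condition 1 follows.

The vector $w^\circ$ is independent of $(y,Gv)$, and its law is invariant under real orthogonal maps of the $m$ coordinates. Its norm is typically at most $2s$. Hence $\|w^\circ\|_\infty\le Cs\sqrt{\log m/m}$ typically, and the inner products of its real and imaginary parts with $y$ and $Gv$ are $O(s/\sqrt m)$. The moment bound in Lemma 1, applied to $w^\circ\mathbf 1\{\|w^\circ\|\le2s\}$, typically gives $\|\psi(w^\circ)\|\le C\varphi s$.

The normal equations, applied to $u$ and $iu$ for $u\in H'$, give $\operatorname{Re}w^\circ\perp GH'$. With (13), these facts prove condition 3.

For condition 4, let $\tilde w=P^\perp_{GH'}(i\operatorname{Im}w^\circ)$. The normal equations give $\tilde w=P^\perp_{GH'}w^\circ-\operatorname{Re}w^\circ$, and so
$$\|\tilde w\|^2=s^2\|P^\perp_{GH'}g\|^2-\|\operatorname{Re}w^\circ\|^2.$$
The space $GV$ is spanned by $GH'$, $y$ and $Gv$. The same independence and invariance, together with (R1), typically give $\|P_{GV}\tilde w\|^2\le Cs^2/m$. By (5) and (12), the left side of condition 4 is therefore at least
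$$s^2\|P^\perp_{GH'}g\|^2-2\|\operatorname{Re}w^\circ\|^2-C\sigma^2s^2.$$

The space $GH'$ is a uniformly random complex $k$-dimensional subspace independent of $g$. Thus typically $\|P^\perp_{GH'}g\|^2\ge(1-k/m-C/\sqrt m)\|g\|^2$. By (14) and (15), the last display is at least
$$s^2\Big(\frac km+c\sqrt{\frac{\log R}m}-\frac C{\sqrt m}-C\sigma^2\Big)\ge c\mu s^2,$$
because $R$ is large. Since $\tau\sigma/\mu$ is small, condition 4 holds. This proves (a).

**Step 3: the union for (b).** If $\log R\ge d$, part (a) applies after decreasing $c$. Otherwise put $k=d-1$, and in $\mathbb C\oplus\mathbb C^k\oplus\mathbb C^k$ define
$$V=\{(\lambda,u,0)\},\qquad W=\{(\lambda,u\cos\varphi,u\sin\varphi)\}.$$
Add $R-2$ subspaces orthogonal to these and to each other. Condition 2 is then immediate.

Write the corresponding column blocks of $A$ as $(A_0,A_1,A_2)$, and set
$$D_0=\operatorname{diag}(\overline{\operatorname{ph}A_0}),\qquad M_0=A_2^TD_0^2A_2/m.$$
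Given the first column of $A_2$, the off-diagonal entries in the first column of $M_0$ are independent Gaussians with variance close to $1/m$. So typically $\|M_0\|\ge\frac12\sqrt{k/m}$. By Takagi's factorization of complex symmetric matrices, we can choose a unit vector $u$, as a measurable function of $M_0$, with $u^TM_0u=-\|M_0\|$.

Put $e_0=(1,0,0)$, $e_1=(0,u,0)$ and $e_2=(0,0,u)$. Define $x^*$ as in Step 2, so that the formula for $h_W$ in (13) still holds. Take $h^\circ=se_2$.

Although $x^*$ is random, $u$ is independent of $A_1$. Multiply $A_1$ on the right by a unitary matrix, chosen from $u$, whose first column is $u$. The full matrix remains standard Gaussian. In these coordinates $x^*$ is deterministic, and all the sums $S$ are unchanged. Lemma 1 therefore gives regularity with $\tau_1^2=C(d/m+\varphi^2)$.

Conditions 1 and 3 now follow from regularity, with $\sigma=\tau=C\tau_1$, because $h_W\perp W'$ and $\|h^\circ-h_W\|\le C\varphi s$. Also, (4) gives $\|P_{GV}(i\operatorname{Im}w^\circ)\|\le C\tau s$.

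Let $D=\operatorname{diag}(\overline{\operatorname{ph}(Ax^*)})$ and $M=A_2^TD^2A_2/m$. The pair $(A_0,A_1u)$, and hence $(D_0,D)$, is independent of $A_2$. Bernstein's inequality and a net give, typically,
$$\|M-M_0\|\le C\big(\omega\sqrt{k/m}+k/m\big),\qquad\omega^2=\|D^2-D_0^2\|_F^2/m.$$
Here $\mathbb E\omega^2$ depends only on $\vartheta$ and tends to $0$ with it. Since $\vartheta\le C/\sqrt{\log(4/\varphi)}$ is small, we get $-\operatorname{Re}u^TMu\ge c\sqrt{d/m}$.

Changing signs of rows of $A_2$ preserves $u$ and $y$, so (12) applies. The row norms of $A_2$ typically give $\|w^\circ\|_\infty^2\le Cs^2(d+\log m)/m$. By (5), the left side of condition 4 is at least
$$s^2\big(c\sqrt{d/m}-C\tau^2-C\log m/m\big).$$
In the assumed range, $\tau^2$ and $\log m/m$ are small compared with $\sqrt{d/m}$. Condition 4 follows, and (b) is proved. ∎

**Remark.** The dependence on $\varphi$ belongs to this update rule. If $b$ is replaced by $2b-P_{\mathbb CGx}b$, then (1) and (4) show that the target becomes $y+2\nu+O(\tau s)$. Comparing $x^+$ with $x^*$ and using (3) gives $\|x^+-x^*\|\le C\tau s$. This over-relaxed iteration converges locally with $m\ge CK$ on every union.

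### 4.3. Analysis of the Initialization Radius

Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of modulus $\sqrt{1-s^2}$. Define $\delta_\varphi\in(0,1]$ as the solution $s$ of
$$s^2\,\mathsf K/\mathsf E=1-\cos\varphi.$$
The proof below shows that it is unique. We have $\delta_{\pi/2}=1$. Since $\mathsf K\sim\log(1/s)$ and $\mathsf E\to1$ as $s\to0$, we also have $\delta_\varphi\sim\varphi/\sqrt{2\log(1/\varphi)}$ as $\varphi\to0$.

**Theorem 3.** *Fix $\varphi$ and $\delta\in(0,1)$ with $\delta\ne\delta_\varphi$. There is $B=B(\varphi,\delta)$ such that the following hold for $m\ge BK$, with probability at least $1-Ce^{-m/B}$.*

*(a) If $\delta<\delta_\varphi$ and $\mathcal M$ is $\varphi$-separated, then for all $x^*,x^0\in\mathcal M$ with $\operatorname{dist}(x^0,x^*)\le\delta$, each step multiplies the error by at most $1-1/B$.*

*(b) If $\delta>\delta_\varphi$, then for a fixed $\varphi$-separated union of two planes in $\mathbb C^3$, a fixed signal and a fixed start within distance $\delta$, all iterates stay in a plane that does not contain the signal.*

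**Proof.** Here let $x\in W$ be a unit vector. Choose the phase of $x^*$ so that $\rho=\langle x,x^*\rangle\ge0$, and put $p=x^*-\rho x$ and $s=\|p\|=\operatorname{dist}(x,x^*)$. The classical formula for correlated Rayleigh variables [13] is
$$f(\rho):=\mathbb E|a^*x||a^*x^*|=\mathsf E-\tfrac12s^2\mathsf K=\tfrac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;\rho^2).$$
Differentiating its homogeneous extension in $x$ gives
$$z:=\mathbb E\big[a\,|a^*x^*|\operatorname{ph}(a^*x)\big]=\alpha x^*+\beta x=fx+\alpha p,$$
where $\alpha=f'$ and $\beta=f-\rho f'=\mathsf E/2$.

The series for $f$ in $\rho^2$ has positive coefficients. Thus $\alpha$ increases to $1/2$ and $\beta$ decreases to $1/2$ as $\rho\uparrow1$. It follows that
$$\chi(s):=\rho\alpha/\beta=1-s^2\mathsf K/\mathsf E$$
decreases strictly from $1$ to $0$, and $\chi(\delta_\varphi)=\cos\varphi$. Using $P_V^\perp p=-\rho P_V^\perp x$, we obtain
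$$\begin{aligned}\|P_Wz\|^2-f^2&=\alpha^2\|P_Wp\|^2,\\ \|P_Vz\|^2-f^2&=(\beta/\rho)^2\big(\|P_Vp\|^2-(1-\chi^2)s^2\big).\end{aligned}\tag{16}$$

Let $Q(v|x)=\frac1m\|Av-|Ax^*|\circ\operatorname{ph}(Ax)\|^2$. Its mean is $\|v-z\|^2+1-\|z\|^2$. We have the pointwise bound $\big||\zeta|\operatorname{ph}(\zeta+\xi)-\zeta\big|\le2|\xi|$. With Bessel's inequality it gives $\|z-x^*\|\le2s$. With Lemma 2 it gives, uniformly,
$$|Q(v|x)-\mathbb EQ(v|x)|\le\epsilon(\|v-x^*\|^2+s^2).\tag{17}$$

Put $\ell(s)=1-f^2$. As a function of $s^2$, it is increasing with slope $f\alpha/\rho\le1$. For $v\neq0$ with correlation $\rho_v$ and error $s_v$,
$$\mathbb EQ(v|v)=(\|v\|-f(\rho_v))^2+\ell(s_v)\ge c\min_{|\lambda|=1}\|v-\lambda x^*\|^2,\tag{18}$$
because convexity gives $1-f(\rho)\ge(1-\pi/4)(1-\rho)$. Hence (17) gives $Q(v|v)=(1+O(\epsilon))\mathbb EQ(v|v)$.

(a) Let $\gamma=\sin\varphi-\sqrt{1-\chi(\delta)^2}>0$, and suppose $s\le\delta$. By (11), either $\|P_Wp\|\ge\gamma s/2$ or $\|P_Vp\|\ge(\sqrt{1-\chi(\delta)^2}+\gamma/2)s$. One line of (16) is therefore at least $\kappa s^2$, for some $\kappa=\kappa(\varphi,\delta)>0$.

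Let $v$ be whichever of $P_Vz$ and $P_Wz$ is closer to $z$. Then $\|v-x^*\|\le4s$, and
$$(1-C\epsilon)\ell(s_{x^+})\le Q(x^+|x^+)\le Q(v|x)\le\ell(s)-\kappa s^2+C\epsilon s^2.$$
Taking $\epsilon=c\kappa$ gives $s_{x^+}^2\le(1-\kappa/2)s^2$.

(b) Here $\varphi<\pi/2$, and $\alpha<\beta$ implies $\delta_\varphi<\sin\varphi$. Use the union of Step 2 with $d=R=2$, choosing $\vartheta$ so that
$$\delta_\varphi<s=\sin\vartheta\sin\varphi<\delta.$$
Let $x=P_Wx^*/\rho$ and start at $x^0=fx$. We have $\|P_Vp\|=s\sin\varphi$, so (16) gives $1-\|P_Vz\|^2>\ell(s)$.

By (18), $x^0$ is, up to phase, the unique minimizer of $\mathbb EQ(v|v)$ on $W$, and the minimum is $\ell(s)$. So every $x'\in W$ with $Q(x'|x')\le Q(x^0|x^0)$ is, up to phase, within $o(1)$ of $x^0$ as $\epsilon\to0$. Continuity of $z$ and (17) give
$$\min_{v\in V}Q(v|x')\ge1-\|P_Vz\|^2-o(1)>Q(x^0|x^0)$$
for small $\epsilon$. The loss never increases, so the iterates never leave $W$. ∎

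### 4.4. Concentration Lemmas

**Lemma 1.** *Fix $x^*$. If $w$ is independent of $y$ and $\mathbb E|w_i|^4\le Cs^4/m^2$ with $s\le1/2$, then*
$$\mathbb E\|\psi(w)\|^2\le Cs^4\log(1/s).$$
*If $r\le1/2$ and $C(K/m+r^2\log(1/r))\le\tau^2\le1$, then $x^*$ is $(\tau,r)$-regular with probability at least $1-Ce^{-c\tau^2m}$.*

**Proof.** The variable $Y_i=my_i^2$ is standard exponential, so
$$\mathbb E\min(1,\lambda^2/Y_i)\le\lambda^2(2+\log_+\lambda^{-2}).$$
Take $\lambda=\sqrt m|w_i|$ and use that $t^4\log_+(1/t)$ is bounded. This proves the moment bound.

Conditions (R1) and (R2) follow from Bernstein's inequality on nets of the at most $R^2$ sums $S$. For (R3), it suffices to treat $\|u\|=r$, since $\psi(\lambda w)\le\lambda\psi(w)$ for $0\le\lambda\le1$. For fixed $u$,
$$\mathbb E\big[\|\psi(Gu)\|^2\mid y\big]\le\frac{Cr^2}m\sum_i\min(1,r^2/Y_i).$$
By Chernoff's bound, the right side is at most $(\tau r/16)^2$ with probability at least $1-e^{-c\tau^2m}$.

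Since $\psi$ is 2-Lipschitz, Gaussian concentration then gives $\|\psi(Gu)\|\le\tau r/8$, except with probability $e^{-c\tau^2m}$. Take a union bound over $(r/8)$-nets, of total size $e^{CK}$. By the last bound in (2), the supremum $Z$ of $\|\psi(Gu)\|$ satisfies $Z\le\tau r/2+Z/2$. This proves (R3). ∎

**Lemma 2.** *Let $\Phi:\mathbb C^3\to\mathbb R$ be a fixed semialgebraic function with $|\Phi(\zeta,\xi,\xi')|\le C(|\xi|^2+|\xi'|^2)$, continuous where $\zeta\ne0$ and $\zeta+\xi\ne0$. Suppose $\epsilon\le1/2$ and $m\ge CK/\epsilon^2$. With probability at least $1-Ce^{-c\epsilon^2m}$,*
$$\Big|\frac1m\sum_i\Phi(a_i^*x,a_i^*h,a_i^*h')-\mathbb E\Phi(a^*x,a^*h,a^*h')\Big|\le\epsilon(\|h\|^2+\|h'\|^2)$$
*whenever $x\neq0$, $x+h\ne0$, and each of $x,h,h'$ lies in a sum of three subspaces of the union. The constants may depend on $\Phi$.*

**Proof.** Write $P_m$ and $P$ for the empirical and true means. We use three standard results.

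- For $N\ge p$, any $N$ polynomials of bounded degree in $p$ real variables take at most $(CN/p)^p$ sign patterns [14].
- For a countable class of sets of VC dimension at most $v$, each of probability at most $p$, the inequality of [15] gives
$$\mathbb E\sup|P_m-P|\le C\Big(\sqrt{vp\log(e/p)/m}+v\log(e/p)/m\Big).$$
- For a countable class of functions bounded by $T$, with variances at most $C$, the supremum $Z$ of $|P_mF-PF|$ satisfies $Z\le2\mathbb EZ+C(\sqrt{v/m}+Tv/m)$ with probability at least $1-e^{-v}$ [16].

Let $F$ range over the functions in the statement, divided by $\|h\|^2+\|h'\|^2$. Each satisfies $|F|\le C\max(|a^*u|^2,|a^*u'|^2)$ for unit vectors $u,u'$ in the sums. So $P(|F|>t)\le Ce^{-ct}$.

For each choice of subspaces, the sets $\{\pm F>t\}$ are defined by boundedly many polynomials of bounded degree in $O(d)$ parameters. Together they cut out at most $R^9(CN/d)^{Cd}$ subsets of $N\ge d$ points. Their VC dimension is therefore at most $CK\le v:=\epsilon^2m$.

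The Gaussian operator norm bound and a union bound give, with probability at least $1-e^{-v}$,
$$\sum_{i\in I}|a_i^*u|^2\le C\Big(v+|I|\log\frac{em}{|I|}\Big)\le C\Big(v+|I|\log\frac1\epsilon\Big)\tag{19}$$
for all index sets $I$ and all such $u$. Almost surely, only $O(d)$ rows can vanish on $x$ or $x+h$. By (19), these rows contribute $O(\epsilon)$ to any average. We may therefore restrict to a countable dense set of parameters.

Truncate $F$ at level $T=C\log(1/\epsilon)$. By (19) and the tail bound, this changes $P_mF$ and $PF$ by $O(\epsilon)$. Write the truncated function as an integral of indicators of level sets, and apply the second result with $p=\min(1,Ce^{-ct})$. This gives
$$\mathbb EZ\le C(\epsilon+\epsilon^2T^2)\le C\epsilon.$$
The third result gives $Z\le C\epsilon$ with probability at least $1-e^{-v}$. Rescaling $\epsilon$ completes the proof. ∎
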